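# Beta Patchworks Without Rejection: Five Reflection Points Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract — Zusammenfassung**

**Beta Patchworks Without Rejection.** Patchwork rejection moves pieces of the region under a density into a simple hat by point reflections. The beta generator of Zechner and Stadlober has two reflection points. We determine how many are needed to avoid rejection altogether for beta(p, q) with p, q > 1, when the hat is a polygon and each of finitely many measurable pieces may be reflected several times. With two points the rejection constant exceeds 1 by a margin depending only on p, q and the number of triangles in the hat. With three or four points it can approach 1 but never equals 1. The five vertices of one fixed regular pentagon give the value 1 for all p, q > 1, with the unit square as hat. The number of pieces depends on p and q, and no gain in speed is claimed. The lower bound also shows that squaring the circle by translations takes at least five pieces.

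*AMS Subject Classification:* 65C10, 52B45, 11K38.

*Keywords and Phrases:* Random variate generation, beta distribution, patchwork rejection, equidecomposition.

**Beta-Patchworks ohne Verwerfung.** Die Fläche unter einer Beta(p, q)-Dichte mit p, q > 1 soll in endlich viele messbare Teile zerlegt und durch wiederholte Punktspiegelungen zu einem Polygon zusammengesetzt werden. Mit höchstens vier Spiegelpunkten ist dies unmöglich. Die fünf Ecken eines festen regelmäßigen Fünfecks genügen, bis auf Nullmengen, für alle p, q > 1.

## 1 Introduction

Fast generators for unimodal beta distributions usually draw points from a hat region and reject those that miss the region under the density; see Devroye [2]. Minh [12] showed for the gamma distribution that many rejected points can be saved by reflecting them. Zechner & Stadlober [18] carried this idea over to beta(p, q) with p, q > 1. Their algorithm BPRS reflects the top of the density at two points, so that the center nearly fills two rectangles. The technique was extended in [15], and the Monty Python method [10] is a relative which also stretches the pieces. Methods that avoid rejection by other means are studied in [3] and [6].

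We ask how much further reflections can go. We allow arbitrary measurable cuts, any polygonal hat and repeated reflections, and we count the reflection points. Compositions of k reflections supply a group of translations with k − 1 generators, so the question belongs to the theory of equidecompositions.

Laczkovich [8] proved that bounded sets of equal positive area with small boundary are equidecomposable by translations. The pieces can be taken measurable [5], and even Borel [9]. For plane sets with rectifiable boundary, the discrepancy estimate behind these theorems requires three random rotations of a torus [11, Section 2.4]. This amounts to five translations, or six reflection points. In the other direction, Gardner [4] excluded circle squaring by locally discrete groups. But four points in general position generate a dense group of translations. This is the setting of bounded remainder sets [7], where discreteness arguments are not available.

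We show that the exact number is five. Four points fail because curvature forces Fourier coefficients of size |ξ|^(−3/2) in a cone of frequencies, while a theorem of Schmidt [14] provides smaller divisors in every cone. Five points suffice, and the same explicit points serve for all p, q > 1.

Section 2 defines patchworks and states the result. The lower bounds are proved in Section 3. Section 4 prepares the pentagon construction, and Section 5 states and verifies the algorithm. Section 6 gives two consequences. The analytic facts about the beta density are collected in Lemma 1, which is proved in the appendix.

## 2 Patchworks with k Reflection Points

### 2.1 General Setting

Let f be a bounded density on (0, 1) and put

$$G=\{(x,y): 0<x<1,\ 0<y<f(x)\}.$$

The reflection at a point P is σ_P(z) = 2P − z. Given reflection points P_1, …, P_k, let Γ be the group generated by their reflections. A *hat* H is a polygon, by which we mean a finite union of non-overlapping triangles.

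A *patchwork* consists of finitely many motions γ ∈ Γ and measurable weights w_γ ≥ 0 such that, almost everywhere,

$$\sum_\gamma w_\gamma(z)\le 1_H(z),\qquad \sum_\gamma w_\gamma(\gamma^{-1}z)=1_G(z). \tag{1}$$

To sample, draw Z uniformly from H. With probability w_γ(Z) deliver the abscissa of γZ, and with the remaining probability reject Z. By (1), an accepted point γZ is uniform on G, so its abscissa has density f. The expected number of trials, or *rejection constant*, is α = area(H). If α = 1, both relations in (1) are equalities almost everywhere.

The patchwork is *deterministic* if all w_γ are indicator functions. It is then a rearrangement of pieces. Our lower bounds hold for all patchworks. The center of BPRS uses k = 2 and three motions, namely the identity and the two reflections.

### 2.2 Results for the Beta Distribution

From now on a = p − 1 > 0, b = q − 1 > 0, and

$$f(x)=x^a(1-x)^b/B(p,q),$$

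with mode m = a/(a + b). We identify the plane with ℂ and put ζ = exp(2πi/5).

**Theorem 1** *Let p, q > 1.*

(i) *There is c(p, q, ν) > 0 such that α ≥ 1 + c(p, q, ν) whenever the hat consists of at most ν triangles and the reflection points are collinear. In particular, this holds for k ≤ 2.*

(ii) *Every patchwork with k ≤ 4 has α > 1. For k = 3 and k = 4 the infimum of α is 1, even for square hats.*

(iii) *For the five reflection points (1 + i)ζ^j, j = 1, …, 5, and the unit square as hat, there is a deterministic patchwork. It has α = 1.*

We write e(t) = exp(2πit) and $\hat u(\xi)=\int u(z)e(-\xi\cdot z)\,dz$. The distance from t to the nearest integer is ‖t‖. The letters c and C denote positive constants which may depend on p, q and other fixed data.

For a nonzero linear form ℓ, let ρ_S be the density of the image under ℓ of area measure on S. A function is *piecewise linear* if the line splits into finitely many intervals on each of which it is almost everywhere affine.

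**Lemma 1** *The region G has the following properties.*

(i) *For every ℓ ≠ 0 and every real s_0, the function ρ_G(s) + ρ_G(2s_0 − s) is not piecewise linear.*

(ii) *Let H be a polygon, let P be a point, and put*

$$F(z)=(1_G-1_H)(P+z)+(1_G-1_H)(P-z). \tag{2}$$

*There are a nonempty open convex cone 𝒞, an integer J and c > 0 such that, for all sufficiently large ξ ∈ 𝒞,*

$$\max_{1\le j\le J}|\hat F(j\xi)|\ge c\,|\xi|^{-3/2}.$$

(iii) *There is η > 0 such that, for every Lipschitz function χ,*

$$\int_0^1 e\big(-\xi_1x-\xi_2f(x)\big)\,\chi(f'(x))\,dx=O(|\xi|^{-\eta}).$$

## 3 Lower Bounds

### 3.1 Collinear Points

Suppose that the reflection points lie on the line ℓ = s_0, where ℓ has norm 1. Every γ ∈ Γ preserves |ℓ − s_0|. Hence (1) gives, almost everywhere,

$$R_G(s):=\rho_G(s)+\rho_G(2s_0-s)\ \le\ \rho_H(s)+\rho_H(2s_0-s)=:R_H(s),$$

and ∫(R_H − R_G) ds = 2(α − 1). The function R_H is piecewise linear with at most 6ν break points.

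If Theorem 1(i) failed, there would be a sequence of such patchworks with α → 1. Pass to a subsequence along which ℓ converges, and s_0 and all break points converge in [−∞, ∞]. For a test function u,

$$\int R_G\,u\,ds=\int_G\big(u(\ell(z))+u(2s_0-\ell(z))\big)\,dz .$$

So R_G converges in the sense of distributions. The limit is ρ_G(s) + ρ_G(2s_0 − s), formed with the limiting ℓ and s_0, or just ρ_G(s) if s_0 becomes infinite.

The functions R_H have the same limit. Its second derivative therefore vanishes outside a finite set, and it is piecewise linear. Both cases contradict Lemma 1(i), since a piecewise linear ρ_G would make the sum piecewise linear for every s_0. This proves Theorem 1(i).

**Remark.** The bound remains true if, as in BPRS, the hat also has exponential tails over (−∞, x_1] and [x_5, ∞) which majorize f and whose points are not moved. Indeed, α → 1 forces x_1 → 0. Otherwise a subsequence of exponential functions would converge to f almost everywhere on an interval, making log f affine there. Likewise x_5 → 1. The areas of the tails then tend to 0, and the argument above applies to the polygonal part.

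### 3.2 Four Points

We use a square-summability obstruction, as Petersen [13] did for rotations of the circle. The arithmetic input is the following theorem.

**Schmidt's theorem** [14]. *If 1, θ_1, θ_2 are linearly independent over ℚ, there is a sequence of pairs of positive integers (n_1, n_2) along which*

$$\|n_1\theta_1+n_2\theta_2\|\,\max(n_1,n_2)^{(1+\sqrt5)/2}\to0 .$$

**Lemma 2** *Let θ_1, θ_2 be real. There is no square-summable array E(n_1, n_2) such that*

$$(n_1+n_2)^{-3/2}\le\|n_1\theta_1+n_2\theta_2\|\,E(n_1,n_2)$$

*for all positive integers n_1, n_2 with sufficiently large sum.*

*Proof.* If 1, θ_1, θ_2 are independent, Schmidt's theorem makes E unbounded, because (1 + √5)/2 > 3/2.

Otherwise r_1θ_1 + r_2θ_2 is an integer for some integer pair (r_1, r_2) ≠ 0. By Dirichlet's theorem, ‖N(θ_1 + θ_2)‖ ≤ 1/N for infinitely many N. For such N consider the pairs

$$(N+jr_1,\ N+jr_2),\qquad |j|\le \frac{N}{2(|r_1|+|r_2|)} .$$

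There are at least cN of them, their entries lie between N/2 and 3N/2, and E ≥ cN^(−1/2) at each. So the tails of ΣE² do not tend to 0. ∎

*Proof of Theorem 1(ii).* Suppose that α = 1 and k ≤ 4. By repeating a point we may take k = 4. By part (i) we may assume that P_1, P_2, P_3 are not collinear.

Move the origin to P_1 and put v_j = 2P_{j+1} for j = 1, 2, 3. Then Λ = ℤv_1 + ℤv_2 is a lattice. Every γ ∈ Γ has the form z ↦ ±z + λ with λ ∈ Λ + ℤv_3.

Equality in (1) gives 1_G − 1_H = Σ(w_γ∘γ⁻¹ − w_γ). Form F as in (2) with P = P_1, and write w = w_γ and $\check w(z)=w(-z)$. The contribution of γ to F(z) is

$$\begin{aligned}
&[w(z-\lambda)-w(z)]+[\check w(z+\lambda)-\check w(z)] &&\text{if }\gamma z=z+\lambda,\\
&[\check w(z-\lambda)-\check w(z)]+[w(z+\lambda)-w(z)] &&\text{if }\gamma z=\lambda-z.
\end{aligned}$$

Thus F is a finite sum of terms u(z − λ) − u(z), where λ ∈ Λ + ℤv_3 and u is bounded with bounded support.

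Let ξ belong to the dual lattice Λ\*. The transform of such a term is (e(−ξ·λ) − 1)û(ξ), and |e(−ξ·λ) − 1| ≤ C‖ξ·v_3‖. The values û(ξ) are square summable over Λ\*, by Parseval's identity for the periodization of u. Hence

$$|\hat F(\xi)|\le\|\xi\cdot v_3\|\,E_0(\xi)\quad(\xi\in\Lambda^*),\qquad \sum_{\xi\in\Lambda^*} E_0(\xi)^2<\infty .$$

Apply this to ξ, 2ξ, …, Jξ. Lemma 1(ii) gives, for large ξ ∈ Λ\* ∩ 𝒞,

$$c\,|\xi|^{-3/2}\le J\,\|\xi\cdot v_3\|\max_{j\le J}E_0(j\xi),$$

and the maximum is again square summable. The cone contains two linearly independent vectors ω_1, ω_2 ∈ Λ\*. Taking ξ = n_1ω_1 + n_2ω_2 contradicts Lemma 2 with θ_i = ω_i·v_3. So α > 1.

For the infimum, take the points (0, 0), (1/(2n), 0) and (0, 1/(2n)). Their group contains all translations of the square grid of mesh 1/n. The region G meets n² + o(n²) cells. These can be moved to distinct cells of a square of area 1 + o(1). ∎

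## 4 The Pentagon Construction

### 4.1 Reduction to a Torus

Let H be the unit square and P_j = (1 + i)ζ^j. The reflection at P_j followed by that at P_{j+1} is the translation by vζ^j, where v = 2(1 + i)(ζ − 1). So Γ contains all translations by elements of vℤ[ζ]. The ring ℤ[ζ] contains

$$\tau=\zeta+\zeta^{-1}=(\sqrt5-1)/2,$$

whose algebraic conjugate is τ′ = τ − √5 = −1/τ.

In Sections 4 and 5 we use coordinates with respect to the basis n_0v, n_0ζv. The integer n_0 is chosen so large that the closures of G and H lie in (−1/2, 1/2)². We regard both sets as subsets of the torus ℝ²/ℤ², where they have the same measure |G| = |H|.

Define

$$T_1z=z+(\tau,0),\qquad T_2z=z+(0,\tau),\qquad T^n=T_1^{n_1}T_2^{n_2}.$$

This is a free action of ℤ² on the torus, and every lift of T^n to the plane belongs to Γ. The maps act on functions by composition.

For ξ ∈ ℤ² \ {0} put δ = δ(ξ) = max(‖τξ_1‖, ‖τξ_2‖). Since τ is a quadratic irrational, ‖nτ‖ ≥ c/|n| for integers n ≠ 0. It follows that, for K ≥ 1 and β > 0,

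$$\delta|\xi|\ge c,\qquad \#\{\xi:\ 0<|\xi|\le K,\ \delta(\xi)\le\beta\}\le C(K\beta)^2. \tag{3}$$

For the count, note that the numbers nτ with |n| ≤ K are c/K-separated modulo 1. Each coordinate of ξ therefore has at most 1 + CKβ possible values, and the set is empty unless Kβ ≥ c.

### 4.2 Fourier Coefficients

Let S be G or H. Let μ_0 be arc length on ∂S, and let μ_1, μ_2 be its products with the two components of the outer unit normal.

**Lemma 3** *There is η ∈ (0, 1) such that, for ξ ∈ ℤ² \ {0} and j = 0, 1, 2,*

$$|\hat\mu_j(\xi)|\le C|\xi|\,\delta^{1+\eta},\qquad |\hat 1_S(\xi)|\le C\delta^{1+\eta}.$$

*Proof.* The second bound follows from the first by the divergence theorem. By Lemma 1(iii), the graph of f contributes O(|ξ|^(−η)) to $\hat\mu_j(\xi)$. This suffices, because δ|ξ| ≥ c.

A straight edge contributes O(1/(1 + |ξ·d|)), where d = (d_1, d_2) is the coordinate vector of the complex number 1 or i. The numbers d_1, d_2 are real and algebraic.

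They are also linearly independent over ℚ(τ). Otherwise (1 + i)y would be real or purely imaginary for some nonzero y ∈ ℚ(ζ). This would give i = ±ȳ/y ∈ ℚ(ζ), but the only quadratic subfield of ℚ(ζ) is ℚ(√5).

For l = 1, 2 choose an integer n_l such that t_l = n_l − τξ_l satisfies |t_l| ≤ δ. The conjugate of t_l is t_l′ = t_l + √5 ξ_l. Choose a power ε of τ with δ ≤ ε ≤ 2δ, and put y_l = εt_l′ ∈ ℤ[τ]. Then

$$|y_l|\le C\delta|\xi|,\qquad |y_l'|=|t_l|/\varepsilon\le1 .$$

Since y_1 and y_2 are not both zero, Y = d_1y_1 + d_2y_2 is a nonzero element of the number field ℚ(τ, d_1, d_2). Let D be the degree of this field. A fixed integer multiple of Y is an algebraic integer, and all conjugates of Y are O(δ|ξ|). Taking the norm gives |Y| ≥ c(δ|ξ|)^(−D).

On the other hand, Y = ε(√5 ξ·d + O(1)). Therefore

$$\frac1{1+|\xi\cdot d|}\le C\min\big(1,\ \delta(\delta|\xi|)^D\big)\le C|\xi|\,\delta^{1+1/D}.$$

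Reducing η if necessary completes the proof. ∎

### 4.3 Averages and Flows

Define the averaging operator

$$A_N=\Big(N^{-2}\sum_{0\le n_1,n_2<N}T^n\Big)^4=\sum_n\pi_N(n)\,T^n .$$

Here π_N is a probability distribution on ℤ² with finite support, and A_1 is the identity. Put κ = η/3.

**Lemma 4** *For S = G and S = H, at every point of the torus,*

$$\big|A_N1_S-|S|\big|\le CN^{-1-\kappa}.$$

*Proof.* Let φ ≥ 0 be smooth with integral 1, supported in the unit disc and positive on the closed disc of radius 1/2. Put φ_K(z) = K²φ(Kz), and let K ≥ 1.

The difference 1_S − 1_S∗φ_K vanishes at distance more than 1/K from ∂S. Around any other point, the disc of radius 2/K contains a part of ∂S of length at least c/K. Hence

$$|1_S-1_S*\varphi_K|\le CK^{-1}\,\mu_0*\varphi_{K/4}. \tag{4}$$

This holds in the plane and, after periodization, on the torus.

The smooth functions 1_S∗φ_K and K⁻¹μ_0∗φ_{K/4} have means |S| and O(1/K). By Lemma 3 and the rapid decay of $\hat\varphi$, their other Fourier coefficients are O(δ^(1+η)(1 + |ξ|/K)^(−3)). The operator A_N is positive, and its Fourier multiplier has modulus at most min(1, (Nδ)^(−4)). Applying it to (4) gives

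$$\big|A_N1_S-|S|\big|\le \frac CK+C\sum_{\xi\ne0}\delta^{1+\eta}\min\big(1,(N\delta)^{-4}\big)\,(1+|\xi|/K)^{-3}.$$

Group the terms by the dyadic sizes of |ξ|/K and δ. By (3) and η < 1, the sum is at most

$$C\sum_{l\ge0}2^{-3l}(2^lK)^2\sum_{\beta=1,\frac12,\frac14,\dots}\beta^{3+\eta}\min\big(1,(N\beta)^{-4}\big)\le CK^2N^{-3-\eta}.$$

Take K = N^(1+κ). ∎

The next step adapts the dyadic construction of flows by Marks & Unger [9].

**Lemma 5** *For S = G, H and L = 1, 2, 4, … there are Borel functions ψ_1^S, ψ_2^S such that, everywhere,*

$$A_L1_S-|S|=\sum_{i=1}^2\big(\psi_i^S-\psi_i^S\circ T_i^L\big),\qquad |\psi_i^S|\le CL^{-1-\kappa}.$$

*Proof.* The polynomial Q(X_1, X_2) = ((1 + X_1)(1 + X_2)/4)⁴ equals 1 at (1, 1). So

$$1-Q=(1-X_1)Q_1+(1-X_2)Q_2$$

for fixed polynomials Q_1, Q_2. Moreover A_{2N} = Q(T_1^N, T_2^N)A_N. Define

$$\psi_i^S=\sum_{N=L,2L,4L,\dots}\ \sum_{0\le j<N/L}T_i^{jL}\,Q_i(T_1^N,T_2^N)\,\big(A_N1_S-|S|\big). \tag{5}$$

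By Lemma 4 the term with index N is O(L⁻¹N^(−κ)). This gives uniform convergence and the stated bound. Applying 1 − T_i^L and summing over i turns that term into (A_N − A_{2N})1_S. The resulting series telescopes to A_L1_S − |S|. ∎

## 5 Algorithm BPP

Put $\bar H=A_L1_H$, $\bar G=A_L1_G$ and ψ_i = ψ_i^H − ψ_i^G. Then

$$\bar H-\bar G=\sum_{i=1}^2\big(\psi_i-\psi_i\circ T_i^L\big). \tag{6}$$

By Lemmas 4 and 5, a sufficiently large power of two L satisfies, everywhere,

$$\bar H\ge|H|/2,\qquad \bar G\ge|H|/2,\qquad |\psi_i|\le|H|/8. \tag{7}$$

Write t⁺ = max(t, 0) and t⁻ = max(−t, 0).

**Algorithm BPP** (**B**eta **P**entagon **P**atchwork, p > 1 and q > 1)

*Initialization:* Choose n_0 as in Section 4.1 and L as in (7).

*Generation:*

1. **Start.** Generate Z uniformly in H.
2. **Spread.** Draw n from π_L and replace Z by T^(−n)Z.
3. **Balance.** Make one random choice among five moves. For i = 1, 2, move Z to $T_i^{-L}Z$ with probability $\psi_i(Z)^+/\bar H(Z)$, and to $T_i^{L}Z$ with probability $\psi_i(T_i^LZ)^-/\bar H(Z)$. With the remaining probability keep Z.
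4. **Collect.** Draw n with probability $\pi_L(n)1_G(T^nZ)/\bar G(Z)$ and replace Z by T^nZ.
5. **Deliver** the abscissa, in the original coordinates, of the point of G represented by Z.

By (7), all these probabilities are well defined. No step rejects.

To remove the random choices in Steps 2–4 we use the following result.

**Theorem of Cieśla and Sabok** [1]. *Let ℤ² act freely by measure-preserving Borel maps on a standard probability space. Let S_1, S_2 be measurable sets of equal positive measure. Assume:*

- *for i = 1, 2, the proportion of {0, …, n}²·z lying in S_i differs from the measure of S_i by O(1/n), uniformly in z;*
- *for some r, every finite subset E of an orbit and its r-neighborhood E^r in that orbit satisfy #(E ∩ S_1) ≤ #(E^r ∩ S_2) and #(E ∩ S_2) ≤ #(E^r ∩ S_1).*

*Then, up to null sets, S_1 and S_2 are equidecomposable under the action with finitely many measurable pieces.*

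*Proof of Theorem 1(iii).* Fix an orbit and place unit mass at each of its points in H. After Step 2 the mass at z is $\bar H(z)$. Step 3 changes it by

$$\sum_{i=1}^2\Big(\psi_i(T_i^Lz)^++\psi_i(z)^--\psi_i(z)^+-\psi_i(T_i^Lz)^-\Big),$$

which equals $\bar G(z)-\bar H(z)$ by (6). After Step 4 the mass at z is therefore

$$\sum_n\bar G(T^{-n}z)\,\frac{\pi_L(n)1_G(z)}{\bar G(T^{-n}z)}=1_G(z).$$

For z ∈ H let w_n(z) be the probability that Steps 2–4 take z to T^nz, and let w_n vanish outside H. Only finitely many w_n are nonzero, and everywhere

$$\sum_n w_n=1_H,\qquad \sum_n w_n\circ T^{-n}=1_G. \tag{8}$$

Since the T^n preserve measure, BPP delivers an exact beta(p, q) variate.

Summing (8) over a finite subset of an orbit gives the second hypothesis of the cited theorem for H and G. For the first, sum the identity of Lemma 5 with L = 1 over {0, …, n}²·z. Only O(n) bounded boundary terms survive.

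Thus H and G are equidecomposable on the torus, up to null sets and with measurable pieces. Subdivide each piece according to the lift of its motion that carries it into G in the plane. Both sets are bounded, so finitely many lifts occur, and all of them belong to Γ. ∎

**Remark.** The terms of the series for ψ_i require only membership tests for G and H, and their bounds decrease geometrically. Given the constants in Lemma 4, Step 3 can therefore be decided after finitely many terms with probability 1, by the series method [2]. We have not estimated L, and we do not show that the expected running time is finite. BPP establishes what five reflection points can achieve; it is not proposed as a faster replacement for BPRS.

## 6 Two Consequences

For rectangular hats, four points can approach α = 1 only if some pieces are reflected more and more often.

**Corollary 1** *Let p, q > 1 and n ≥ 1. There is c(p, q, n) > 0 such that α ≥ 1 + c(p, q, n) for every patchwork with k ≤ 4, a rectangular hat, and motions that are products of at most n reflections.*

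*Proof.* Suppose that α → 1 along a sequence. We may assume that the set of words with nonzero weight is fixed. Replace H by its image under one of these motions. Then H meets G, and the motions are fixed words of length at most 2n.

A bounded number of copies of H cover G up to a null set, so the shorter side of H is bounded below. Hence the hats stay in a bounded set. The translation parts of the motions are bounded too, since each motion takes some point of H into G.

Along a subsequence the hats and motions converge, and the weights converge weak-\* in L^∞. The translation parts depend linearly on (P_1, …, P_4), and this linear map has closed range. So the limiting motions again come from four reflection points. The relations (1) pass to the limit, which contradicts Theorem 1(ii). ∎

**Corollary 2** *A disc of area 1 and the unit square are equidecomposable, up to null sets and with measurable pieces, under a group of translations with four generators. No such group with three generators makes a disc equidecomposable with a polygon, even with non-measurable pieces. In particular, squaring the circle by translations requires at least five pieces.*

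*Proof.* Let G be the disc, with center z_0 and radius R. We check the substitutes for Lemma 1.

Part (i) holds because ρ_G is strictly concave inside its support. For part (ii), use the classical expansion

$$\hat1_G(\xi)=c|\xi|^{-3/2}e(-\xi\cdot z_0)\cos(2\pi R|\xi|-3\pi/4)+O(|\xi|^{-5/2}).$$

Choose a cone whose closure avoids the normals of H, so that $\hat1_H=O(|\xi|^{-2})$ there. Dirichlet's theorem gives a bounded j for which jR|ξ| and jξ·(P − z_0) are both close to integers, and the required bound follows. Part (iii) is replaced by the decay O(|ξ|^(−1/2)) of Fourier transforms of smooth measures on a circle.

So Theorem 1 holds for the disc. The motions in part (iii) are translations from vℤ[ζ], which has four generators. Any three translations lie in a group generated by four reflections.

For arbitrary pieces H_γ ⊂ H, use Banach's finitely additive, isometry-invariant extension μ of planar Lebesgue measure to all sets [17]. On measurable sets, E ↦ μ(E ∩ H_γ) is dominated by Lebesgue measure, so it has a density w_γ. These densities satisfy (1), and Theorem 1(ii) applies.

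Finally, suppose that four pieces suffice. After moving the square by one of the four translations, the remaining motions generate a group with at most three generators, which has just been excluded. ∎

## 7 Appendix

We shall use that f″(m) < 0 and that

$$f''(x)=x^{a-2}(1-x)^{b-2}V(x) \tag{9}$$

for a nonzero polynomial V of degree at most 2. In particular, f is affine on no subinterval of (0, 1), and f′ has at most three intervals of monotonicity. The mirror map x ↦ 1 − x interchanges a and b. For stationary phase and van der Corput's estimates see [16, Chapter VIII].

### Proof of Lemma 1

**Part (i).** Suppose that ρ_G(s) + ρ_G(2s_0 − s) is piecewise linear. After scaling ℓ and using the mirror map, three cases remain.

(a) *ℓ = x.* Here ρ_G = f. If s_0 ≠ 1/2, the second term vanishes near one end of (0, 1), and f would be affine there. If s_0 = 1/2, the sum is analytic on (0, 1), hence affine. But it is positive and tends to 0 at both ends.

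(b) *ℓ = y.* Put M = f(m). For 0 < u < M we have ρ_G(u) = x_r(u) − x_l(u), where x_l < x_r solve f(x) = u. This function is analytic. Since f″(m) < 0, for small u the function ρ_G(M − u) is a series in odd powers of u^(1/2) with nonzero first coefficient.

So ρ_G is affine on no subinterval of (0, M). As in (a), we get s_0 = M/2, and ρ_G(u) + ρ_G(M − u) is affine on (0, M). By symmetry it is constant, and its limit at 0 is 1. Thus

$$\rho_G(M-u)=x_l(u)+\big(1-x_r(u)\big).$$

The root x_l solves x = (B(p, q)u)^(1/a)(1 − x)^(−b/a). By Lagrange inversion it is a series in u^(1/a), u^(2/a), … with all coefficients positive. The same holds for 1 − x_r with b in place of a. Both u^(1/a) and u^(2/a) therefore occur on the right. Hence 2/a and 4/a are both odd integers, which is impossible.

(c) *ℓ = y − tx with t > 0.* Put g(x) = f(x) − tx, and let W(s) be the length of {x ∈ (0, 1) : g(x) > s}. Then W(s) − ρ_G(s) is the length of {x ∈ (0, 1) : −tx ≥ s}, which is piecewise linear. So W(s) + W(2s_0 − s) is piecewise linear.

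The minimum −t of g on [0, 1] is attained only at x = 1, and g′ ≤ −t on [m, 1). For small u > 0 we therefore have

$$g\big(W(-t+u)\big)=-t+u,\qquad 1-W(-t+u)\le u/t. \tag{10}$$

Let M now denote the maximum of g. There are two possibilities.

- The maximum is attained at a point where the derivative, possibly one-sided, vanishes. Then W(M − u) → 0 and W(M − u)/u → ∞ as u ↓ 0.
- It is attained only at x = 0, and g′(0+) < 0. Then M = 0 and g(W(−u)) = −u for small u > 0.

In either case W is affine neither just below M nor just above −t. It is constant on each side of [−t, M]. This forces 2s_0 = M − t. Consequently, for some real λ and all small u > 0,

$$W(M-u)+W(-t+u)=1+\lambda u .$$

By (10), W(M − u) = O(u), so the second possibility holds. Put x = W(−u), so that u = −g(x). Then (10) becomes

$$g(h(x))=-t-g(x),\qquad h(x)=1-x-\lambda g(x), \tag{11}$$

for small x > 0.

Let (0, x_0) be the largest initial subinterval of (0, 1) on which 0 < h < 1. By analyticity and continuity, (11) holds on (0, x_0]. If x_0 < 1, then h(x_0) ∈ {0, 1}, so g(x_0) ∈ {−t, 0}. This is impossible, since −t < g < 0 on (0, 1).

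Hence x_0 = 1, and (11) gives g(h(1)) = 0. So h(1) = λt = 0. With λ = 0, equation (11) reads f(1 − x) = −f(x), a contradiction.

**Part (ii).** By the mirror map we may assume that a ≠ 2 or a = b = 2.

For small t > 0, the equation f′(x) = t has one solution tending to m as t → 0. If a > 1, it has one more solution, which tends to 0 and satisfies f″ > 0. There are no others. Put

$$\Theta(t)=\sum_{f'(x)=t}\frac{\operatorname{sgn}f''(x)}{|f''(x)|^{1/2}} .$$

The term near m has a finite negative limit. The term near 0 tends to 0 if 1 < a < 2, and to ∞ if a > 2. If a = b = 2, then f″(0) = −2f″(m). In all cases Θ(t) ≠ 0 for small t > 0.

Fix a nondegenerate compact interval I of such values which contains neither f′(0+) nor the slope of any edge of H. Let 𝒞 consist of the vectors ξ = r(−t, 1) with r > 0 and t interior to I. The following estimates are uniform in t ∈ I.

The divergence theorem gives $\hat1_H(\xi)=O(r^{-2})$. Integrating over y gives

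$$\hat1_G(\xi)=\frac{i}{2\pi r}\int_0^1e\big(-r(f(x)-tx)\big)\,dx+O(r^{-2}).$$

Outside fixed neighborhoods of the stationary points, 1/(f′ − t) is bounded and piecewise monotone. That part of the integral is O(1/r). By stationary phase, the integral equals

$$r^{-1/2}\sum_{f'(x)=t}|f''(x)|^{-1/2}\,e\Big(-\xi\cdot(x,f(x))-\tfrac18\operatorname{sgn}f''(x)\Big)+O(1/r).$$

We have $\hat F(\xi)=2\operatorname{Re}\big[e(\xi\cdot P)(\hat1_G-\hat1_H)(\xi)\big]$. With θ_x = ξ·(P − (x, f(x))), this yields

$$\hat F(j\xi)=\frac1{\pi(jr)^{3/2}}\sum_{f'(x)=t}\frac{\operatorname{Re}\big[i\,e\big(j\theta_x-\tfrac18\operatorname{sgn}f''(x)\big)\big]}{|f''(x)|^{1/2}}+O\big((jr)^{-2}\big).$$

If all jθ_x are integers, the sum equals Θ(t)/√2. On I, the function |Θ| is bounded below and the amplitudes |f″(x)|^(−1/2) are bounded above. So there is ε > 0 such that the sum has modulus at least c whenever all ‖jθ_x‖ ≤ ε. There are at most two phases, and Dirichlet's theorem supplies such a j below a bound J depending only on ε. For large r this gives the assertion.

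**Part (iii).** Write ξ = R(u_1, u_2) with u_1² + u_2² = 1, and put Φ(x) = u_1x + u_2f(x). Remove the ε-neighborhoods of 0, 1 and the zeros of V in [0, 1]. Since |χ(f′)| ≤ C(1 + |f′|), they contribute O(ε^min(a,b,1)).

At most three intervals remain. On each of them f′ is monotone and |f′| ≤ C/ε. By (9), also |f″| ≥ cε^E there, where E = a + b + 2.

If |u_2| is below a sufficiently small multiple of ε, then Φ′ is monotone and |Φ′| ≥ 1/2. Otherwise |Φ″| ≥ cε^(E+1). In both cases van der Corput's estimates bound the integral of e(−RΦ) over any subinterval by C(Rε^(E+1))^(−1/2), for R ≥ 1.

The supremum and the total variation of χ(f′) on each interval are O(1/ε). After integration by parts, the whole integral is

$$O\big(\varepsilon^{\min(a,b,1)}+\varepsilon^{-(E+3)/2}R^{-1/2}\big).$$

The choice ε = R^(−1/(2E+6)) completes the proof. ∎
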